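# Multi-Round Entanglement Placement in Quantum Neural Networks: Fixed Couplings Trail the Light Cone by at Most a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A parameterized quantum circuit (PQC) with one Pauli encoding layer can output the frequency $\omega$ only if its readout is spread over at least $\omega$ qubits. Oh et al. showed that one round of Ising couplings reaches every frequency its light cone allows. We ask how many rounds a frequency needs when one fixed entangling layer is repeated on the whole interaction graph and only single-qubit rotations are trained. From the second round on, the couplings interfere. On graphs of maximum degree six, $\ell$ rounds of $CZ$ gates can have a light cone of $3^\ell$ qubits and reach only $O(2.42^\ell)$ frequencies. We prove that this interference costs at most a logarithmic delay. For every connected graph and all fixed entangling strengths, $\omega$ becomes reachable within $O(\log\omega)$ rounds after the light cone first holds $\omega$ qubits. The only exception is the top frequency under $CZ$ couplings when the number of qubits and all degrees are even, and that frequency is never reached. For a uniform strength $\gamma$, the delay is zero if $\gamma/\pi$ is irrational and is $\Theta(\log\omega)$ in the worst case otherwise. For $CZ$ couplings, the optimal number of rounds is NP-hard to approximate within any constant factor.

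## 1 Introduction

Many parameterized quantum circuits (PQCs) alternate trainable single-qubit rotations with a fixed layer of two-qubit gates on the edges of a device. Their output is a finite Fourier series in the input (Schuld et al., 2021), and the designer's main choice is how often to repeat the layer. If a task needs the frequency $\omega$, how many repetitions should be used?

The nearest result is the placement rule of Oh et al. (2026). A readout on qubit $n$, followed by a rotation, one round of Ising couplings and another rotation, reaches exactly the frequencies up to $\deg(n)+1$. In that setting $CZ$ couplings give the top frequency its largest amplitude. For several rounds, the authors expect the ceiling to follow the ball around $n$, and they leave this case unanalyzed. We show that the expectation is correct for generic strengths, *but false for $CZ$ couplings, already for two rounds on the square lattice.*

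The difficulty is that a qubit can receive the observable from several neighbours at once, and the contributions can cancel. No coupling can be switched off to prevent this. A round that brings the observable to one qubit may therefore remove it from many others, while the frequency $\omega$ needs $\omega$ qubits in a single Pauli string. We describe this interference exactly by a game with one lamp per qubit, and then give a strategy that works on every graph.

Our contributions are the following.

**(i) An exact description of the spectrum.** The highest frequency after $\ell$ rounds equals the largest number of lamps that $\ell$ moves can light. Every lower positive frequency is reachable as well.

**(ii) The number of rounds on every graph.** For arbitrary fixed strengths, the light-cone bound is attained up to an additive $O(\log\omega)$, apart from one explicit parity obstruction. The constant depends on neither the graph nor the strengths.

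**(iii) Matching limitations.** The logarithm is needed for every uniform strength that is a rational multiple of $\pi$. For $CZ$ couplings, the two-round ceiling is NP-hard to compute, and the optimal number of rounds is NP-hard to approximate within any constant factor.

## 2 Prior Work

**Spectra of Fourier Models.** Nemkov et al. (2023) and Wiedmann et al. (2024) obtain the Fourier expansion of a given circuit by enumerating Pauli paths, at exponential cost in general. Oh et al. (2026) reduce reachability to a condition on the effective observable and settle one round. We reuse their reduction. Sulimov and Lehmann (2026) give a Pauli-path upper bound on the spectrum and time-reversal rules that forbid frequencies at every depth. Our parity obstruction is a symmetry of their kind, and we do not claim it as new. We show that no other obstruction exists in our model, and we bound the depth at which each remaining frequency appears.

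**Global Entangling Layers.** Iwakiri and Kanno (2025) prove universality for a fixed $CZ$ layer on a chain, isolating one gate with a number of layers linear in the chain length. Shou et al. (2026) grow operators with random $ZZ$ pulses in power-law systems, through a classical process in which $X$ and $Y$ factors flip other sites between $I$ and $Z$. The same mechanism underlies our game. Here the graph and the strengths are arbitrary and cannot be changed, and we never isolate a gate.

**Lamp Games and Broadcasting.** With $CZ$ couplings and one pressed vertex per move, our game is the lit-only $\sigma$-game, whose orbits and minimum light numbers have been studied (Wang and Wu, 2009; Huang, 2012). We need simultaneous presses, real angles and a bound on time. Our schedule borrows the separation of fast and slow transmissions from radio broadcasting (Gąsieniec et al., 2007), where an informed vertex, unlike a lit lamp, stays informed. We also use the partial-colouring argument of Beck (1981) and the bound of Ore (1962) on dominating sets.

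## 3 Multi-Round Circuit Design

**Background.** Let $\mathcal G=(V,E)$ be a connected graph on $N$ qubits, with neighbour sets $\mathcal N(v)$ and a measured qubit $n$. The encoder and the entangler are

$$S(x)=\exp\Big(-\tfrac{ix}{2}\sum_{v}X_v\Big),\qquad U_{\rm ent}=\exp\Big(-\tfrac i2\sum_{\{u,v\}\in E}\gamma_{uv}Z_uZ_v\Big).$$

The strengths are fixed, and throughout the paper $\sin\gamma_{uv}\ne0$, which says that each coupling is entangling. A *$CZ$ coupling* is one with $\cos\gamma_{uv}=0$. It equals $CZ$ up to local rotations.

The circuit with $\ell$ rounds is $W_LS(x)W_R$, where

$$W_L=R_0\,U_{\rm ent}\,R_1\cdots U_{\rm ent}\,R_\ell$$

and each $R_j$ applies an independently trained general rotation to every qubit. The block $W_R$ starts with another such layer acting on a pure product state $\rho_0$. It may continue with any fixed gates and independently trained Pauli rotations. With $\rho=W_R\rho_0W_R^\dagger$ and $O=W_L^\dagger Z_nW_L$, the output is

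$$f(x)=\operatorname{Tr}\big(\rho\,S(x)^\dagger OS(x)\big)=\sum_{|\omega|\le N}c_\omega e^{i\omega x}.$$

As in Oh et al., $\omega\ge1$ is *reachable* when $c_\omega$ is nonzero for some parameters. Let $\ell^\star(\omega)$ be the least number of rounds for which this happens.

The *level* $d(v)$ is the distance from $n$ to $v$, and $D=\max_v d(v)$. The light cone after $\ell$ rounds is $B_\ell=\{v:d(v)\le\ell\}$. We compare $\ell^\star(\omega)$ with

$$r(\omega)=\min\{\ell:|B_\ell|\ge\omega\}.$$

**A Lamp Game for the Readout.** Place a lamp on each vertex, and let $\Lambda$ be the set of lit lamps. Initially $\Lambda=\{n\}$. A *press* is a vector $\epsilon\in\{0,\pm1\}^V$ supported in $\Lambda$. Under it, the vertex $v$ *sees* the angle

$$\theta_v(\epsilon)=\sum_{u\in\mathcal N(v)}\epsilon_u\gamma_{uv}.$$

In a *move*, the player picks a press and then decides the outcome of each lamp separately, subject to these rules.

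- A pressed lamp stays lit.
- An unpressed lamp may be toggled if $\sin\theta_v(\epsilon)\ne0$.
- An unpressed lamp may be left unchanged if $\cos\theta_v(\epsilon)\ne0$.

The zero press is allowed. With $CZ$ couplings the outcome is forced: an unpressed lamp toggles exactly when it has an odd number of pressed neighbours. Let $\Omega_\ell$ be the largest $|\Lambda|$ attainable in $\ell$ moves.

> **Proposition 1 (Exact Spectrum).** With $\ell$ rounds, $c_\omega\neq0$ at almost every parameter setting if $1\le\omega\le\Omega_\ell$, and $c_\omega\equiv0$ if $\omega>\Omega_\ell$.

Lit lamps are the support of an operator, pressed lamps carry $X\pm iY$, and the other lit lamps carry $Z$ (Appendix A.1). One move gives $\Omega_1=\deg(n)+1$, the ceiling of Oh et al. For more moves we need to act on some lamps without disturbing the rest, and a three-move echo does this (Appendix A.2).

**Lemma 1 (Exchange).** *Let $\alpha,\beta\in\{0,\pm1\}^V$ have disjoint supports $P$ and $Q$, with $P$ lit. Suppose that $\sin\theta_v(\alpha)\ne0$ for every unlit $v\in Q$ and $\cos\theta_v(\alpha)\ne0$ for every lit $v\in Q$. Then three moves light all of $Q$ and restore every lamp outside $P\cup Q$. Each $v\in P$ can be left lit if $\cos\theta_v(\beta)\ne0$, and can be switched off if $\sin\theta_v(\beta)\ne0$.*

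We call this the *exchange* $(\alpha,\beta)$. Its conditions involve only the edges between $P$ and $Q$.

**The Number of Entangling Rounds.** Call the circuit *exceptional* if all couplings are $CZ$ couplings, all degrees are even and $N$ is even.

> **Theorem 1 (Logarithmic Delay).** If the circuit is exceptional, the frequency $N$ is unreachable at every depth. In every other case with $1\le\omega\le N$,
> $$r(\omega)\le\ell^\star(\omega)\le r(\omega)+C\log_2\omega,$$
> where $C$ is an absolute constant.

The proof gives $C=3200$, which we have not optimized. It combines two propositions that hold for all circuits, exceptional or not (Appendices A.3–A.6).

> **Proposition 2 (Broadcast).** For every nonempty independent set $K$, at most $D+880\ln N+29$ moves lead from $\{n\}$ to a lit set containing $K$.

> **Proposition 3 (Fill).** There is an independent set $K\ni n$ such that, from any lit set containing $K$, at most $1920\ln N+15$ moves leave at most one lamp unlit.

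The second bound does not involve $D$, however far apart the unlit lamps are. Calling an unlit lamp a *hole*, we can describe the strategy in three stages.

1. **Broadcast.** Waves travel outward at one level per move along paths that do not touch. Branching is slower, so it is done in the gaps between $O(\log N)$ waves that follow one another closely.
2. **Transport.** A constant number of exchanges carries the holes along paths of any length, until all but one of them lie at distance two from another hole.
3. **Cancel.** Two exchanges remove a constant fraction of these holes. Transport and Cancel are then repeated.

**Resonant Strengths.** Whether the delay can occur depends on the arithmetic of the strengths (Appendix A.7).

> **Proposition 4 (When the Delay Occurs).**
>
> **(i)** Suppose that $\mathcal G$ is a tree, or that no nonempty set of edges at a common vertex has total strength in $\pi\mathbb Z$. Then $\Omega_\ell=|B_\ell|$ for all $\ell$.
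>
> **(ii)** Let every strength be $\pi a/q$, with $a,q$ coprime and $q\ge2$. For all $D\ge2$ and $k\ge1$ there is a non-exceptional circuit with $N=D+k+2^k-2$, $r(N)=D$ and
> $$\ell^\star(N)\ge D+\frac{k-q}{q\ln q}.$$
> For $q=2$, it satisfies $\ell^\star(N)\ge D+k-1$.
>
> **(iii)** For every $D\ge1$ there is a graph of maximum degree at most six with $|B_\ell|=3^\ell$ for $\ell\le D$, on which $CZ$ couplings give $\Omega_\ell\le\frac54(1+\sqrt2)^\ell$.

Part (i) covers almost all strengths, including every uniform $\gamma$ with $\gamma/\pi$ irrational. In part (ii), $k\ge\log_2N-1$ once $2^k\ge D+k$. The logarithm in Theorem 1 is thus necessary at every radius $D\ge2$ and for every admissible rational value of $\gamma/\pi$.

**Complexity of Exact Placement.** The one-round rule of Oh et al. runs in linear time. Unless $\mathrm P=\mathrm{NP}$, it has no exact polynomial-time extension to more rounds (Appendix A.8).

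> **Proposition 5 (Hardness).** For $CZ$ couplings, computing $\Omega_2$ is NP-hard. Approximating $\ell^\star(N)$ within any constant factor is NP-hard, even for non-exceptional circuits with $r(N)=2$.

**Design procedure.** Given a target $\omega$, compute $r(\omega)$ by breadth-first search. If the strengths can be trained or detuned, $r(\omega)$ rounds are necessary and sufficient. If they are fixed, check for the exceptional case and add $O(\log\omega)$ rounds. The designer never has to find the moves, since almost every parameter setting then has a nonzero coefficient at all frequencies from $1$ to $\omega$.

## 4 Worked Examples

**Square Lattice.** Take $CZ$ couplings and a readout in the bulk, so that $|B_2|=13$. To light the four axial vertices at distance two, the second move must press all four neighbours of $n$. Each diagonal vertex then has two pressed neighbours and stays unlit. The number of lit lamps is odd by the parity argument of Appendix A.6, so $\Omega_2\le11$. Pressing two opposite neighbours attains $11$.

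**Even Ring.** Pressing every lit lamp adds two lamps per move until only the vertex opposite $n$ remains. With $CZ$ couplings the circuit is exceptional, so no further depth helps.

| Graph | Ceiling with generic strengths | Ceiling with $CZ$ couplings |
|---|---|---|
| Tree | $\lvert B_\ell\rvert$ | $\lvert B_\ell\rvert$ |
| Square lattice, $\ell=2$ | $13$ | $11$ |
| Ring, $N$ even | $\min(2\ell+1,N)$ | $\min(2\ell+1,N-1)$ |
| Proposition 4(iii), $\ell\le D$ | $3^\ell$ | at most $\frac54(1+\sqrt2)^\ell$ |

## 5 Conclusion

We determined, up to an additive logarithm, how many repetitions of a fixed Ising layer a Fourier frequency needs. Cancellations between couplings can hold the spectrum polynomially below the size of the light cone, and they make the optimal depth hard to approximate. Apart from one parity obstruction, they delay the frequency $\omega$ by only $O(\log\omega)$ rounds on any graph, and this order cannot be improved.

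## A Proofs of Lemmas and Propositions

We identify a set $P$ with its indicator vector $1_P$ when it is used as a press. We say that $P$ *hits* $v\notin P$ if $\sin\theta_v(P)\ne0$. Where the outcome of a lamp is not specified, any allowed outcome may be taken.

### A.1 Proof of Proposition 1

**Step 1 (support sectors).** Let $\mathcal P_\Lambda$ be the complex span of the Pauli strings with support exactly $\Lambda$. Consider a subspace invariant under conjugation by all rotation layers. Signed averages of Pauli conjugations extract each Pauli component of its elements. Local Clifford gates map any string to any other with the same support, up to sign. Hence the smallest invariant subspace containing a family of operators is the sum of those $\mathcal P_\Lambda$ in which some member of the family has a nonzero component.

**Step 2 (one round).** For $\epsilon$ with support $P\subseteq\Lambda$, put

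$$A_{\epsilon,\Lambda}=\prod_{u\in P}(X_u+i\epsilon_uY_u)\prod_{v\in\Lambda\setminus P}Z_v .$$

These operators form a basis of $\mathcal P_\Lambda$. A term $Z_uZ_v$ anticommutes with $A_{\epsilon,\Lambda}$ if exactly one of its ends is in $P$, and commutes with it otherwise. Since $Z(X\pm iY)=\pm(X\pm iY)$,

$$U_{\rm ent}^\dagger A_{\epsilon,\Lambda}U_{\rm ent}
=\exp\Big(i\sum_{u\in P}\ \sum_{v\in\mathcal N(u)\setminus P}\gamma_{uv}Z_uZ_v\Big)A_{\epsilon,\Lambda}
=A_{\epsilon,\Lambda}\prod_{v\notin P}\big(\cos\theta_v(\epsilon)+i\sin\theta_v(\epsilon)Z_v\big).$$

The term that takes the sine on $\Delta\subseteq V\setminus P$ lies in $\mathcal P_{\Lambda\triangle\Delta}$, so distinct terms cannot cancel. It is nonzero exactly when the rules allow the toggled set to be $\Delta$.

With no rounds, the effective observables span $\mathcal P_{\{n\}}$. By Step 1 and induction, with $\ell$ rounds they span $\bigoplus\mathcal P_\Lambda$, where $\Lambda$ ranges over the sets attainable in $\ell$ moves.

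**Step 3 (frequencies).** Conjugating a Pauli string of weight $w$ by $S(x)$ gives a trigonometric polynomial of degree at most $w$. So $c_\omega\equiv0$ for $\omega>\Omega_\ell$.

For the converse we follow Corollary 1 of Oh et al. Choose an attainable $\Lambda$ and $\Lambda'\subseteq\Lambda$ with $|\Lambda'|=\omega$. The operator

$$A=\prod_{v\in\Lambda'}(Z_v-iY_v)\prod_{v\in\Lambda\setminus\Lambda'}X_v$$

lies in $\mathcal P_\Lambda$ and satisfies $S(x)^\dagger AS(x)=e^{i\omega x}A$. The effective states span all operators, because pure product states do. The coefficient $c_\omega$ is bilinear in $(\rho,O)$ and is nonzero at $(A^\dagger,A)$, so it is nonzero at some parameter setting. It is analytic in the parameters, so it is nonzero almost everywhere. ∎

### A.2 Proof of Lemma 1

Press $\alpha$, then $\beta-\alpha$, then $-\beta$. By hypothesis, the first move can end with all of $P\cup Q$ lit. The second move presses all these lamps, so they stay lit. The third keeps $Q$ lit, and each $v\in P$ sees $-\theta_v(\beta)$, which gives the stated options.

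A vertex outside $P\cup Q$ is never pressed, and it sees three angles $\phi_1,\phi_2,\phi_3$ with sum zero. Expand $\prod_j(\cos\phi_j+i\sin\phi_j)=1$ and take real parts. Some term with an even number of sines is nonzero. Toggling the lamp at the corresponding moves is allowed and restores it. ∎

### A.3 Auxiliary Lemmas

**Lemma 2 (Random Press).** *If $v\notin M$ has a neighbour in $M$, a uniformly random subset of $M$ hits $v$ with probability at least $1/2$.*

*Proof.* Fix a neighbour $u\in M$ and condition on the membership of all other vertices. The two possible angles differ by $\gamma_{uv}\notin\pi\mathbb Z$, so at most one lies in $\pi\mathbb Z$. ∎

Paths are *separated* if they are disjoint and no edge joins two of them. Paths of length zero are allowed.

**Lemma 3 (Gathering).** *Let $T$ be a nonempty independent set in a connected graph rooted at $n$. There are separated paths, one starting at each vertex of $T$, along which the level drops by one at every step, with the following property. Their set $F$ of last vertices contains disjoint sets $F^+,F^-$ such that $|F^+|\ge(|T|-1)/2$ and every vertex of $F^+$ shares a neighbour with a vertex of $F^-$. If $|T|=1$, then $F=\{n\}$.*

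In particular, the paths are induced, $F$ is independent and $|F|=|T|$.

*Proof.* Put a token on each vertex of $T$. Call a token *free* if it is not at $n$ and all other tokens are at distance at least three. While a free token exists, move a free token of largest level to a neighbour one level closer to $n$. The paths are the trails of the tokens.

A token that is not free never moves again, since two tokens within distance two block each other. Tokens also remain at pairwise distance at least two, so $F$ is independent.

Suppose that $u$ on the trail of token $a$ and $w$ on the trail of token $b\ne a$ are at distance at most one. They cannot both be final positions. By symmetry, assume that $a$ leaves $u$ at a moment when $b$ has not yet departed from $w$. Since $a$ is free, $b$ is not at $w$. So $b$ has still to arrive there, and hence is free. Its position $w'$ satisfies

$$d(w)<d(w')\le d(u)\le d(w)+1.$$

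Thus $w'$ immediately precedes $w$ on the trail and is within distance two of $u$. This contradicts the freedom of $a$, so the trails are separated.

At the end, every token except possibly one at $n$ has another token at distance exactly two. Join all such pairs in an auxiliary graph. In each component with at least two vertices, properly two-colour a spanning tree. Put a largest colour class in $F^+$ and the other in $F^-$. ∎

**Lemma 4 (Transport).** *Split $V$ into two sides, and let $\mathcal G'$ consist of the edges between them. Consider paths that are induced and separated in $\mathcal G'$, each with its first vertex unlit and all other vertices lit. Nine moves shift each of these holes to the last vertex of its path and change no other lamp.*

*Proof.* First take a path $v_0,\dots,v_k$ with $k$ odd. Let $\alpha$ be supported on its odd-indexed vertices and $\beta$ on its even-indexed vertices. For any two strengths,

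$$\cos(\gamma-\gamma')-\cos(\gamma+\gamma')=2\sin\gamma\sin\gamma'\ne0,$$

so one of $\cos(\gamma\pm\gamma')$ is nonzero. We can therefore choose the signs of $\alpha$ successively so that $\cos\theta_{v_i}(\alpha)\ne0$ for all even $i>0$. In the same way, we choose the signs of $\beta$ so that $\cos\theta_{v_i}(\beta)\ne0$ for all odd $i<k$.

The angles $\theta_{v_0}(\alpha)$ and $\theta_{v_k}(\beta)$ each come from one edge, so their sines are nonzero. The exchange $(\alpha,\beta)$ can thus light $v_0$, switch off $v_k$ and restore everything else.

One exchange treats all odd paths that start on the same side. Indeed, the two supports then lie on opposite sides, and the only edges between them are path edges. A path of positive even length is a concatenation of two odd paths that start on opposite sides. Three exchanges with alternating starting sides therefore treat all paths. ∎

**Lemma 5 (Cancellation).** *Let $F^+\neq\emptyset$ and $F^-$ be disjoint sets of holes, such that every vertex of $F^+$ shares a lit neighbour with a vertex of $F^-$. Six moves light more than $|F^+|/64$ vertices of $F^+$ and change no lamp outside $F^+\cup F^-$.*

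*Proof.* Let $k=|F^+|$. Choose one such lit neighbour for each vertex of $F^+$, and let $M$ be the set of chosen vertices, so $|M|\le k$.

**Step 1 (more targets than constraints).** Define four random sets in order.

- $P$ is a uniform subset of $M$.
- $Q$ is the set of vertices of $F^+$ hit by $P$.
- $Q^-$ is a uniform subset of the vertices of $F^-$ hit by $P$.
- $P_0$ is the set of vertices of $P$ not hit by $Q^-$.

Lemma 2 gives $\mathbb E|Q|\ge k/2$. Let $m\in M$, and let $w\in F^-$ be a neighbour of $m$. Conditioned on $m\in P$, the set $P$ hits $w$ with probability at least $1/2$. It does so surely if $m$ is the only neighbour of $w$ in $M$, and otherwise the proof of Lemma 2 applies to another neighbour. Given any $P$ that hits $w$, the set $Q^-$ hits $m$ with probability at least $1/2$.

Hence $\Pr(m\in P_0)\le\frac12\cdot\frac34$, and $\mathbb E|P_0|\le3k/8$. Fix an outcome with $|Q|-|P_0|\ge k/8$.

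**Step 2 (choosing signs).** Label each $A\subseteq Q$ by recording, for every $m\in P_0$, whether $\theta_m(A)\bmod\pi$ lies in $[0,\pi/2)$ or in $[\pi/2,\pi)$. Some label is shared by at least $2^{k/8}$ sets.

The number of subsets of $F^+$ that differ from a given one in at most $k/64$ elements is at most $2^{h(1/64)k}$, where $h$ is the binary entropy. Since $h(1/64)<0.117<1/8$, there are sets $A,A'$ with the same label and $|A\triangle A'|>k/64$.

Put $\beta=1_A-1_{A'}+1_{Q^-}$. For $m\in P_0$ we have $\theta_m(Q^-)\in\pi\mathbb Z$. So $\theta_m(\beta)$ lies in $(-\pi/2,\pi/2)$ modulo $\pi$, and its cosine is nonzero.

**Step 3 (two exchanges).** The support of $\beta$ consists of holes hit by $P$. The exchange $(P,\beta)$ lights them and leaves $P_0$ lit. Let $P_1\subseteq P\setminus P_0$ be the set of lamps that it switches off. All of them are hit by $Q^-$, which is now lit. The exchange $(Q^-,P_1)$ relights them and can switch off only lamps of $Q^-\subseteq F^-$. The set $A\triangle A'$ stays lit. ∎

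### A.4 Proof of Proposition 2

We plan backward from $K$, build a long sequential play, and then compress it.

**Step 1 (backward plan).** Set $T_1=K$. Given a nonempty independent set $T_j$, Lemma 3 supplies paths and sets $F_j,F_j^+,F_j^-$. If $|T_j|=1$, stop and put $J=j$, so that $F_J=\{n\}$.

Otherwise choose, for each $v\in F_j^+$, a vertex $a(v)\in F_j^-$ and a common neighbour $m(v)$ of $v$ and $a(v)$. Since $F_j$ is independent, $m(v)\notin F_j$. Let *group $t$* consist of the $v\in F_j^+$ with $d(m(v))=t$. Keep the groups in one residue class of $t$ modulo $5$, chosen to contain at least a fifth of $F_j^+$.

For each kept group, draw three sets, with $v$ ranging over that group.

- $P$ is a uniform subset of the vertices $a(v)$.
- $M$ is a uniform subset of those $m(v)$ that $P$ hits.
- $Q$ is the set of those $v$ that $M$ hits.

By two applications of Lemma 2, each $v$ belongs to $Q$ with probability at least $1/4$. Fix an outcome in which $Q$ holds at least a quarter of the group. Let $T_{j+1}$ be $F_j$ with the sets $Q$ of all kept groups removed. It is independent, contains $F_j^-\ne\emptyset$, and satisfies

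$$|T_{j+1}|-1\le\tfrac{39}{40}\,(|T_j|-1).$$

It follows that $J\le40\ln N+2$.

**Step 2 (a wave lights $T_j$ from any lit set containing $F_j$).** On each path of stage $j$, keep the segment from its lit vertex of largest level to its vertex in $T_j$. Read in order of increasing level, each segment has only its first vertex lit. For $t=0,\dots,D$, let move $t$ press all kept vertices of level $t$.

The paths are separated and induced, so a kept vertex is affected only by its neighbours on its own segment. The first vertex of a segment sees the angle zero until it is pressed. Any other kept vertex, of level $t$, sees zero before move $t-1$ and a single strength at move $t-1$, when we light it. All presses are therefore legal. The last vertex of a segment sees zero after it is pressed, so $T_j$ is lit at the end.

**Step 3 (a split lights $F_j$ from any lit set containing $T_{j+1}$).** Treat the kept groups one after another. For the current group, write $M=M'\sqcup M''$ with $M'$ lit and $M''$ unlit. Angles add, so each vertex of $Q$ is hit by $M'$ or by $M''$. Make the following seven moves.

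1. Apply the exchange $(M',Q')$, where $Q'$ is the set of unlit vertices of $Q$ hit by $M'$.
2. Press $P\subseteq F_j^-$ and light all of $M''$, which $P$ hits.
3. Apply the exchange $(M'',Q'')$, where $Q''$ is the set of vertices of $Q$ still unlit.

These moves light $Q$. The exchanges can switch off only lamps of $M$, which is disjoint from $F_j$. The middle move changes no lamp of $F_j$, because $F_j$ is independent and contains $P$. So no lamp of $F_j$ is lost, and $F_j$ is lit after the last group.

**Step 4 (compression).** Starting from $F_J=\{n\}$, alternate waves and splits until $T_1=K$ is lit. Number these blocks $b=0,\dots,2J-2$. Regard the result as a fixed sequence of moves, each given by its press and its toggled set.

Two moves *conflict* if they press vertices at distance at most two. For moves that do not conflict, the closed neighbourhoods of the pressed sets are disjoint. If two such moves are consecutive, they can be swapped. They can also be merged into one move by adding the presses and uniting the toggled sets. Neither operation affects legality or the final lit set.

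In block $b$, give move $t$ of a wave the time $11b+t+1$. Give the $i$-th move of group $t$ in a split the time $11b+t+i$, for $1\le i\le7$. Group $t$ presses only vertices of levels $t-1$, $t$ and $t+1$. So whenever a move of block $b$ with time $\tau$ presses $v$,

$$0\le\tau-11b-d(v)\le8 .$$

We check that of any two conflicting moves, the later has the strictly larger time.

- In different blocks, the later time exceeds the earlier by at least $11-8-2>0$.
- Within one wave or one group, times increase.
- Different groups of one split do not conflict, since their pressed levels differ by at least three.

We can therefore sort the moves by time using only permitted swaps, and then merge moves of equal time. The resulting play has at most $11(2J-2)+D+7\le D+880\ln N+29$ moves. ∎

### A.5 Proof of Proposition 3

**Step 1 (choice of $K$).** Scan the vertices in order of nondecreasing level, and add a vertex to $K$ if it has no neighbour in $K$ yet. Let $\mathcal G'$ be the spanning subgraph of edges between $K$ and $V\setminus K$.

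A vertex outside $K$ has an earlier neighbour in $K$. A vertex of $K\setminus\{n\}$ has a neighbour one level lower, which is earlier and lies outside $K$. Thus $\mathcal G'$ is connected. When $K$ is lit, the set $H$ of holes is independent in $\mathcal G'$.

**Step 2 (one iteration).** Suppose that $H$ is independent in $\mathcal G'$ and $|H|\ge2$. Apply Lemma 3 to $H$ in $\mathcal G'$, with levels measured in $\mathcal G'$. Every hole starts one path, and the paths are disjoint, so all their other vertices are lit. By Lemma 4, nine moves make $F$ the set of holes.

Since $F$ is independent in $\mathcal G'$, the shared neighbours given by Lemma 3 are lit, and Lemma 5 applies. After 15 moves in total, the new set of holes $H'\subseteq F$ is independent in $\mathcal G'$ and satisfies

$$|H'|-1\le\tfrac{127}{128}\,(|H|-1).$$

At most $128\ln N+1$ iterations leave at most one hole. ∎

### A.6 Proof of Theorem 1

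By Proposition 1 it suffices to analyze the game. The case $\omega=1$ needs no moves, so assume $\omega\ge2$.

**Step 1 (lower bounds).** A lamp can toggle only if a neighbour is pressed. So $\Lambda\subseteq B_\ell$ after $\ell$ moves, and $\ell^\star(\omega)\ge r(\omega)$.

With $CZ$ couplings, pressing $P$ toggles a number of lamps congruent modulo two to the number of edges leaving $P$, and hence to $\sum_{v\in P}\deg(v)$. If all degrees are even, $|\Lambda|$ is therefore always odd. This excludes $\omega=N$ in the exceptional case.

**Step 2 ($\omega<N$).** Take the first $\omega+1$ vertices in order of nondecreasing level. They induce a connected subgraph in which all distances from $n$ are at most $r(\omega)+1$. Any play on an induced subgraph extends to $\mathcal G$ by never pressing the other vertices. By Propositions 2 and 3, at least $\omega$ lamps can be lit in

$$r(\omega)+2800\ln(\omega+1)+45\le r(\omega)+3200\log_2\omega$$

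moves.

**Step 3 ($\omega=N$, not exceptional).** Here $D=r(N)$, and $D+2800\ln N+44$ moves leave at most one hole. If a hole remains, Lemma 4 can carry it to any vertex along a shortest path of the graph $\mathcal G'$ from Appendix A.5. There are three cases.

- *Some edge $\{u,v\}$ has $\cos\gamma_{uv}\ne0$.* Carry the hole to $u$. The exchange $(\{v\},\{u\})$ lights $u$ and can leave $v$ lit.
- *All couplings are $CZ$ couplings and some $v$ has odd degree.* Carry the hole to a neighbour $u$ of $v$, and press $v$. The holes now form the set $Q=\mathcal N(v)\setminus\{u\}$, which has even size. So $\theta_v(Q)\in\pi\mathbb Z$, and the exchange $(\{v\},Q)$ lights everything.
- *All couplings are $CZ$ couplings and all degrees are even.* Then $N$ is odd. By Step 1 the lit set cannot have size $N-1$, so no hole remained.

This takes at most 13 further moves, and the total is at most $r(N)+3200\log_2N$. ∎

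### A.7 Proof of Proposition 4

**Proof of (i).** Suppose that $B_t$ is lit, and press all of it. A vertex of level $t+1$ sees a nonempty sum of strengths of its own edges, which in a tree has one term. Its sine is nonzero, so all of $B_{t+1}$ can be lit.

**Proof of (ii).** Take a path on $D-1$ vertices starting at $n$, and join its last vertex to $k$ *hubs*. For every nonempty set of hubs, add a vertex adjacent to exactly those hubs. This graph has the stated $N$ and $r(N)$. It has vertices of degree one, so the circuit is not exceptional.

Suppose that $\ell$ moves light every lamp. The hubs have level $D-1$, so they can be pressed only in the last $s=\ell-D+1\ge1$ moves. Record the entries of these presses at each hub as an element of $\mathbb Z_q^s$. No nonempty set of hubs has sum zero, since the vertex attached to that set would always see an angle in $\pi\mathbb Z$ and stay unlit.

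For $q=2$, the $k$ vectors are linearly independent, so $s\ge k$. For general $q$ we use a theorem of van Emde Boas and Kruyswijk (Alford et al., 1994, Theorem 1.1): in a finite abelian group $\Gamma$ of exponent $q$, a sequence with no nonempty zero-sum subsequence has length less than $q(1+\ln(|\Gamma|/q))$. It gives $k<q(1+(s-1)\ln q)$, which is the stated bound.

**Proof of (iii).** Join $n$ to a pair of vertices. Give every pair $\{a,b\}$ of level less than $D$ three child pairs. Both vertices of the first are joined to $a$, both vertices of the second to $b$, and both vertices of the third to $a$ and $b$. Degrees are at most six, and $|B_\ell|=3^\ell$ for $\ell\le D$.

A pair is *reached* at the first move that lights one of its lamps. Before that move, none of its descendants has been lit, so it is reached through a press on its parent pair. Any such press hits at most two of the three child pairs. If a pair is reached at move $t$, its children are therefore reached, in some order, no earlier than moves $t+1$, $t+1$ and $t+2$.

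Within $s$ moves after a pair is reached, at most $g(s)$ pairs of its subtree are reached, where

$$g(-1)=0,\qquad g(0)=1,\qquad g(s)=1+2g(s-1)+g(s-2).$$

So $\Omega_\ell\le y_\ell:=1+2g(\ell-1)$. This sequence satisfies $y_0=1$, $y_1=3$ and $y_\ell=2y_{\ell-1}+y_{\ell-2}$. Induction gives $y_\ell\le\frac54(1+\sqrt2)^\ell$. ∎

### A.8 Proof of Proposition 5

Let $\Gamma$ be a graph with at least one edge and an odd number $k$ of vertices, adding an isolated vertex if necessary. Form $\mathcal G$ from the readout $n$ and one hub for each vertex of $\Gamma$, joined to $n$. For each edge of $\Gamma$, add $\mu$ *edge vertices* joined to its two hubs. Then $r(N)=2$, and $n$ has odd degree.

**Step 1 (two rounds).** Take $\mu=k+2$. After two moves, the lit edge vertices are those of the edges cut by the set of hubs pressed in the second move. Any set of hubs can be pressed there if $n$ is pressed first. There are only $k+1<\mu$ other lamps, so $\lfloor\Omega_2/\mu\rfloor$ is the size of a maximum cut of $\Gamma$. Computing that size is NP-hard (Garey et al., 1976).

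**Step 2 (rounds and colourings).** Take $\mu=1$. Let $\chi\ge2$ be the chromatic number of $\Gamma$, and put $b=\lceil\log_2\chi\rceil$. Adapting the classical relation between colourings and covers by cuts (Harary et al., 1977), we show that

$$1+b\le\ell^\star(N)\le1+7b.$$

For the lower bound, colour each hub by the set of moves among $2,\dots,\ell$ that press it. An edge vertex can be lit only by a move that presses exactly one of its hubs. A play that lights everything therefore gives a proper colouring with at most $2^{\ell-1}$ colours.

For the upper bound, fix a proper colouring by $b$-bit strings, and press $n$ to light all hubs. For each bit, do the following.

1. Apply the exchange $(P,Q)$, where $P$ is the set of hubs with that bit equal to one and $Q$ is the set of unlit edge vertices hit by $P$.
2. If an odd number of hubs is now unlit, press $n$. Since $k$ is odd, the number becomes even.
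3. Apply the exchange $(\{n\},H)$, where $H$ is the set of unlit hubs. Since $|H|$ is even, $n$ stays lit.

This takes at most seven moves per bit. Every edge is cut by some bit, and no lit edge vertex is lost, so all lamps end up lit.

**Step 3 (inapproximability).** An estimate $\hat\ell$ with $\ell^\star(N)\le\hat\ell\le c\,\ell^\star(N)$ satisfies $\chi\le2^{\hat\ell}\le\chi^{15c}$, because $1+7b\le15\log_2\chi$. Hence

$$\chi\le\min\big(k,2^{\hat\ell}\big)\le k^{1-1/(15c)}\,\chi .$$

For every $\delta>0$, approximating the chromatic number of a $k$-vertex graph within a factor $k^{1-\delta}$ is NP-hard (Zuckerman, 2007). Taking $\delta=1/(15c)$ proves the claim. ∎

## B Limitations and Potentials

Theorem 1 determines the order of the worst-case delay, but its constant is far too large to guide small circuits. For those, Proposition 1 gives the exact ceiling by a finite search. The analysis assumes one encoding layer and a general rotation on every qubit between rounds, and we report no numerical experiments.

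The results concern reachability, and they bound neither typical coefficient sizes nor the difficulty of training. With $CZ$ couplings, Clifford rotations realize any play, so the effective observable can be exactly $\prod_{v\in\Lambda'}Z_v\prod_{v\in\Lambda\setminus\Lambda'}X_v$ with $|\Lambda'|=\omega$. The GHZ state used by Oh et al. then gives the output $\cos(\omega x)$ at unit amplitude. We have not determined when the same fixed entangling layer can prepare such a state, or how many rounds it would need.
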